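# Consistency under Memorization in Learning to Defer: Rigidity of Analytic Convex Losses and a Cause of Underfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate losses for learning to defer (L2D) are justified by Bayes consistency, yet they are used to train models that can memorize individual examples. We ask which losses remain consistent in a kernel model of benign overfitting, where one parameter sets the level of memorization.

Our main result is a rigidity theorem. Suppose that there are at least three experts and that their costs can take three equally spaced values. Take any real analytic loss that has a positive definite Hessian, treats the experts symmetrically, and has no redundant scores. Either the loss is exactly least squares in the differences between expert scores, on every example where the experts' costs differ, or it is inconsistent at every level of memorization outside a discrete set.

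For one expert with a fixed fee, we show that the standard label-smoothed formulation misranks labels for every regular, label-symmetric base loss, except for at most one fee and a discrete set of levels. For the cross-entropy and one-vs-all base losses, we compute the large-sample rule reached by gradient descent. With any fee in $(0,1)$, the label-smoothed formulation ignores every label that the expert got wrong. The label-smoothing-free formulation recovers those labels, but its deferral rule ignores the size of the fee.

## 1 Introduction

A learning to defer (L2D) system either predicts a label or pays to consult an expert. Its target loss is discontinuous, so it is trained with a surrogate. The usual requirement on that surrogate is Bayes consistency (Mozannar and Sontag, 2020; Verma and Nalisnick, 2022; Charusaie et al., 2022; Verma et al., 2023; Mao et al., 2024).

This requirement has not been enough in practice. Narasimhan et al. (2022) found that consistent losses give poor classifiers once consultation carries a fee. Liu et al. (2024) attributed this *underfitting* to a label smoothing term that flattens the training distribution. They replaced the term by the loss on the model's own top label, which keeps consistency and avoids post-hoc retraining. Related failures were later reported with several experts (Liu et al., 2026; Montreuil et al., 2026).

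Flattening cannot be the whole explanation. If a model has one free score vector on each cell of a partition, then exact minimization of any consistent loss returns an empirically best action in each cell, however flat the targets are. The networks used in experiments have a further ability: they can fit each training example separately. How far an example is fitted in this way depends on its own loss, so memorization changes how much each example contributes to the rule used on new inputs.

*Which surrogates remain consistent when the model can memorize?* We study this question for kernel models that consist of a smooth part and a memorizing part (Assumption 1). Our contributions are as follows.

- **A rigidity theorem (Theorem 1).** Consider at least three experts whose possible costs include three equally spaced values. Among regular (analytic, with positive definite Hessian), symmetric and non-redundant losses, only least squares in the expert score differences ranks the experts correctly at all levels of memorization. Every other such loss fails at all levels outside a discrete set. We assume neither a softmax form nor separability, and the expert scores may be coupled to the label scores.
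- **Underfitting for general base losses (Theorem 2).** With one expert and a fixed fee, the label-smoothed formulation can score a wrong label above the Bayes label. This holds for every regular, consistent, label-symmetric base loss, for all but at most one fee, and at all levels outside a discrete set.
- **The rules learned by gradient descent (Theorem 3).** For the cross-entropy and one-vs-all base losses, we compute the rule obtained by training to convergence and letting the sample grow. The label-smoothed formulation can have regret arbitrarily close to one. The correction of Liu et al. (2024) repairs the choice of label, but not the decision to defer.

**Earlier Work:** Our model follows the literature on benign overfitting (Bartlett et al., 2020; Shamir, 2022; Haas et al., 2023). The closest result is that of Shamir (2022), who showed that a binary max-margin classifier in such a model minimizes a weighted squared hinge loss. Zhou et al. (2022) related overparameterized learning to Moreau envelopes and used the fact that the squared loss is proportional to its own envelope. Lemma 1 adapts these ideas. Theorem 1 is a converse to that fact, under the much weaker requirement that only the decisions be preserved.

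It is known that loss weights lose their effect during long training (Byrd and Lipton, 2019). Kini et al. (2021) proposed multiplicative logit adjustments in response, and Stromberg et al. (2025) tuned the weights to the degree of overparameterization. Theorem 1 shows that, in its setting, no fixed regular adjustment of a softmax loss works across a range of levels.

Theorem 3 builds on the implicit bias of gradient descent (Soudry et al., 2018; Ji et al., 2020). In particular, it uses the observation of Thrampoulidis (2024) that the limiting direction for soft labels depends only on their supports.

## 2 Preliminaries

This section recalls the L2D problem and its surrogates, and then describes what memorization does to a loss.

### 2.1 L2D and Its Surrogate Losses

**Problem Setup:** An example is a pair $(X,Z)$, where the outcome $Z$ lies in a finite set $\mathcal Z$. There are $d$ actions, and action $a$ costs $C_a(z)$. A model $g:\mathcal X\to\mathbb R^d$ takes an action of largest score, with ties broken by a fixed rule. A *Bayes action* minimizes the conditional expected cost, and the *regret* is the expected excess cost.

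A surrogate is a family of functions $\ell_z:\mathbb R^d\to[0,\infty)$. It is *Bayes consistent* if, for every distribution on $\mathcal Z$, every minimizer of the expected loss selects a Bayes action. We write $|\cdot|$ for the Euclidean norm and $\mathbf e_a$ for the coordinate vectors.

We use two instances. Both have $K\ge2$ labels, and predicting $j$ costs $\mathbb I(j\ne y)$.

- *One expert, fixed fee.* Here $z=(y,e)$, where $e=1$ if the expert is right and $e=0$ otherwise. Deferral is the action $\perp=K+1$ and costs $c+1-e$, with $c\in[0,1)$.
- *Several experts, graded costs.* Here $z=(y,\mathbf c)\in[K]\times\mathcal C^J$ for a finite set $\mathcal C\subset[0,\infty)$, and expert $a$ costs $c_a$. This cost may combine the quality of the answer with an example-dependent fee. We list the $J$ experts first among the actions and pad $\mathbf c$ with zeros. We assume $\min\mathcal C<1-1/K$, since otherwise deferral is never needed.

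**Existing Losses:** Let $\Psi_1,\dots,\Psi_{K+1}$ be a multiclass base loss. For one expert, the label-smoothed formulation (Charusaie et al., 2022, as specialized by Liu et al., 2024) is

$$\ell_{y,e}=\Psi_y+c(1-e)\sum_{j\le K}\Psi_j+(1-c)e\,\Psi_\perp. \tag{1}$$

The label-smoothing-free formulation of Liu et al. (2024) is

$$\ell_{y,e}=\Psi_y+c(1-e)\min_{j\le K}\Psi_j+(1-c)e\,\Psi_\perp. \tag{2}$$

The cross-entropy (CE) base loss is $\Psi_a(u)=-\log q_a(u)$, where $q$ is the softmax. With $\phi(t)=\log(1+\exp(-t))$, the one-vs-all (OvA) base loss is

$$\Psi_y(u)=\phi(u_y)+\sum_{a\ne y}\phi(-u_a)\quad(y\le K),\qquad \Psi_\perp(u)=\phi(u_\perp)-\phi(-u_\perp).$$

### 2.2 Memorization and the Effective Loss

We train on $n$ independent examples. Each score lies in the reproducing kernel Hilbert space (RKHS) of $k+k_n$, and $\|g\|^2$ is the sum of the squared norms of the scores. All kernels are measurable and have separable RKHSs.

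**Assumption 1.** There are numbers $\rho_n$ with $\rho_n/\sqrt n\to\infty$ and $\rho_n/n\to0$ such that:

1. $k(x,x)\le1$, and the $L^2(P_X)$-closure of the RKHS of $k$ contains every bounded measurable function of the conditional law of $Z$ given $X$.
2. The Gram matrix $G$ of $k_n$ on the training inputs satisfies $\|G/\rho_n-I\|_{\rm op}\to0$ in probability.
3. $\sup\{\mathbb E\,h(X)^2:\|h\|_{k_n}\le1\}=o(\rho_n/n)$.

Thus $k$ learns shared structure, while $k_n$ fits single examples and has little effect on new inputs. There are two standard examples.

- $X\in\mathbb R^p$ has a bounded density, $k$ is Gaussian, and $k_n(x,x')=\rho_n\prod_j(1-|x_j-x_j'|/b_n)_+$ with $n^2b_n^p\to0$.
- $k$ is Gaussian on the informative features, and $k_n$ is the linear kernel on $D_n\gg n$ further independent random signs, each scaled by $\sqrt{\rho_n/D_n}$.

**Lemma 1.** Let $F_z:\mathbb R^d\to[0,\infty]$ be proper, closed and convex, and set $\tilde F_z(u)=\min_w\{F_z(w)+\frac12|w-u|^2\}$. Let $\hat g_n$ minimize $\sum_iF_{z_i}(g(x_i))+\frac{\rho_n}2\|g\|^2$. Under Assumption 1,

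$$\mathbb E_{X,Z}\,\tilde F_Z(\hat g_n(X))\longrightarrow\mathbb E_X\inf_u\mathbb E[\tilde F_Z(u)\mid X]\quad\text{in probability}.$$

The proof is in Appendix A. We say that a convex surrogate is trained at *memorization level* $\tau>0$ if we minimize

$$\sum_i\ell_{z_i}(g(x_i))+\frac{\rho_n}{2\tau}\|g\|^2 .$$

Taking $F=\tau\ell$ in Lemma 1 shows that the trained model asymptotically minimizes the risk of the *effective loss*

$$U_z(u,\tau)=\min_w\Big\{\ell_z(w)+\frac{|w-u|^2}{2\tau}\Big\},\qquad U_z(u,0)=\ell_z(u). \tag{3}$$

This is the Moreau envelope of $\ell_z$. Bayes consistency concerns $\tau=0$ only.

**Definition 1.** A loss is *regular* on a subspace $W\subseteq\mathbb R^d$ if:

- each $\ell_z(u)$ depends only on the projection of $u$ onto $W$;
- each $\ell_z$ is real analytic, with an everywhere positive definite Hessian on $W$; and
- $\sum_z\ell_z$ attains its minimum.

It is *non-redundant* if the gradients $\nabla\ell_z$ at that minimizer span $W$.

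For softmax losses, $W=\mathbf 1^\perp$. Non-redundancy means that changing the distribution can move the optimal scores in every direction of $W$.

For a regular loss and a distribution $\mu$ of full support, $\sum_z\mu_zU_z(\cdot,\tau)$ has a unique minimizer $u(\mu,\tau)\in W$ (Appendix B).

**Definition 2.** Let $\mathbf e_a-\mathbf e_b\in W$. A regular loss has an *inversion* between $a$ and $b$ at level $\tau$ if, for some $\mu$ of full support, $b$ is the unique Bayes action but $u_a(\mu,\tau)>u_b(\mu,\tau)$.

An inversion makes learning inconsistent. To see this, take $Z\sim\mu$ independent of $X$. By Lemma 1, the projection of $\hat g_n(X)$ onto $W$ converges in probability to $u(\mu,\tau)$. The system then misses the Bayes action with probability tending to one, so its regret stays bounded away from zero.

## 3 Rigidity of Losses That Survive Memorization

We first derive a necessary condition at ties, and then determine the losses that satisfy it.

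Call actions $a,b$ *exchangeable* if $\mathbf e_a-\mathbf e_b\in W$ and there is an involution $z\mapsto\bar z$ with $C_a(\bar z)=C_b(z)$ and $\ell_{\bar z}(\bar u)=\ell_z(u)$. Here $\bar u$ is $u$ with coordinates $a,b$ swapped. Put

$$D_z(u,\tau)=(\partial_a-\partial_b)U_z(u,\tau),\qquad\delta_z=C_a(z)-C_b(z).$$

**Lemma 2.** Let $\ell$ be regular and let $a,b$ be exchangeable. Let $\mu$ have full support, be invariant under the involution, and have $a,b$ as its only Bayes actions. If there is no inversion between $a$ and $b$ at level $\tau$, then at the point $(u(\mu,\tau),\tau)$,

$$D_z\,\delta_{z'}=D_{z'}\,\delta_z\quad\text{for all }z,z'. \tag{4}$$

The proof is in Appendix B. In words, at a tie each example must push the two scores apart in proportion to its cost difference. Weighting by costs achieves this at $\tau=0$. The next theorem shows how restrictive it is to achieve it for a range of $\tau$.

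Let $P$ be the orthogonal projection onto $\operatorname{span}\{\mathbf e_a-\mathbf e_b:a,b\le J\}$. A loss is *symmetric in the experts* if it is unchanged when the experts' scores and costs are permuted together.

**Theorem 1.** Let $J\ge3$, and let $\mathcal C$ contain three distinct, equally spaced values. Let $\ell$ be symmetric in the experts, and regular and non-redundant on a subspace $W$ containing the range of $P$. The following are equivalent.

1. The levels with no inversion between experts have an accumulation point in $[0,\infty)$.
2. No level has an inversion between experts.
3. There are constants $\alpha,\kappa>0$ such that, for every $z=(y,\mathbf c)$ whose expert costs are not all equal,
$$\ell_z(u)=\frac\alpha2\,\big|P(u+\kappa\mathbf c)\big|^2+\ell^0_z\big((I-P)u\big) \tag{5}$$
for some function $\ell_z^0$.

**Sketch of proof:** Fix three experts. Split the scores into the plane of their differences and the remaining coordinates $\xi$. The effective loss solves the Hamilton–Jacobi equation $\partial_\tau U+\frac12|\nabla U|^2=0$, and (4) constrains its normal derivatives on the three tie lines of the plane.

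For an outcome with equally spaced costs, an induction on Taylor coefficients shows that $U=A+Q\cos\theta$ in polar coordinates $(R,\theta)$, where $A$ and $Q$ do not depend on $\theta$. The equation then says that $\log|Q|$ has gradient of length one in the hyperbolic half-space with coordinates $(R,\xi)$. If $Q$ depended on $\xi$, it would blow up along a bounded semicircle. So the three experts decouple from all other scores, and the quadratic form follows. A second induction extends this form to the other outcomes. Appendix C gives the full proof.

Since (5) grows quadratically, Theorem 1 has the following consequence.

**Corollary 1.** Suppose that a loss satisfies the hypotheses of Theorem 1 and is Lipschitz in the scores. Then it has an inversion at all but finitely many levels in every bounded interval. In particular, it has one at every sufficiently small $\tau>0$.

For $\mathcal C\subset[0,1]$, the corollary covers two main designs.

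The first is the multi-expert cross-entropy $-\log q_{J+y}-\sum_{a\le J}(1-c_a)\log q_a$ (Verma et al., 2023; Mao et al., 2024), which is regular on $\mathbf 1^\perp$. Its gradient is $(\sum_aw_a)q-w$, where $w$ is the vector of weights. The possible weight vectors span $\mathbb R^d$, so the loss is non-redundant.

The second is the router $\sum_{a\le J}[(1-c_a)\phi(u_a)+c_a\phi(-u_a)]$, the graded-cost form of the sigmoid expert heads of Verma et al. (2023) and Montreuil et al. (2026). It is regular and non-redundant on $\mathbb R^J$. Adding a separate loss on the label scores does not affect its inversions.

Some richness of the costs is necessary. If $\mathcal C=\{0,1\}$, the effective loss of the sigmoid router has the same form, with $\phi$ replaced by its strictly decreasing envelope. Each optimal score then decreases with the expected cost, so no inversion occurs.

Least squares also makes the whole system consistent. The loss $\ell_z(u)=\frac12|u+C(z)|^2$ has effective loss $\ell_z/(1+\tau)$. By Lemma 1, its trained scores converge in $L^2$ to $-\mathbb E[C(Z)\mid X]$ at every level, for any number of experts.

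## 4 Underfitting with One Expert and a Fixed Fee

Theorem 1 does not cover a single expert. In that setting we analyze formulations (1) and (2) directly.

### 4.1 Label Smoothing Inverts Labels

**Theorem 2.** Let $\Psi$ be real analytic and equivariant under permutations of the $K$ labels. Suppose that, for every $c\in(0,1-1/K)$, the loss (1) is Bayes consistent and is regular on $\mathbb R^{K+1}$ or on $\mathbf 1^\perp$. Then, for all but at most one such $c$, it has an inversion between two labels at all but finitely many levels in every bounded interval.

Both CE and OvA satisfy the hypotheses.

**Sketch of proof:** Consider two examples with the same label, where the expert is right on one and wrong on the other. By Lemma 2, they must push equally on a tie between labels. They do so at $\tau=0$. The derivative in $\tau$ of their difference is a nonconstant affine function of $c$, so it vanishes for at most one fee. Appendix D gives the details.

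### 4.2 The Rule Reached by Gradient Descent

We now run gradient descent on the unregularized empirical risk in the RKHS. The initialization is arbitrary, and the step size is constant and sufficiently small for the given sample. For (2), each step uses a label that attains the minimum. Let $f_{n,t}(x)$ be the action chosen after $t$ steps, and put

$$p_j(x)=\Pr(y=j\mid x),\qquad p_j^+(x)=\Pr(y=j,\,e=1\mid x),\qquad\mathrm{Acc}(x)=\Pr(e=1\mid x).$$

**Table 1:** The values $V_a(x)$ maximized by the limiting system. The first row is the Bayes rule, shown for comparison.

| Loss | Label $j$ | Deferral |
|---|---|---|
| Bayes rule | $p_j$ | $\mathrm{Acc}-c$ |
| CE or OvA, $c=0$ | $p_j$ | $\mathrm{Acc}$ |
| (1) with CE, $0<c<1$ | $p_j^+$ | $2\,\mathrm{Acc}-1$ |
| (1) with OvA, $0<c<1$ | $p_j^+$ | $\mathrm{Acc}-\frac12$ |
| (2) with CE, $0<c<1$ | $p_j$ | $\mathrm{Acc}$ |
| (2) with OvA, $0<c<1$ | $p_j$ | $\frac12\mathrm{Acc}$ |

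**Theorem 3.** Under Assumption 1, for each surrogate in Table 1,

$$\limsup_{t\to\infty}\ \mathbb E_X\Big[\max_aV_a(X)-V_{f_{n,t}(X)}(X)\Big]\longrightarrow0\quad\text{in probability as }n\to\infty.$$

The proof is in Appendix E. In this limit, all of these losses are consistent when consultation is free. With a positive fee, (1) replaces $p_j$ by $p_j^+$, so the classifier discards exactly the labels on which the expert was wrong.

For example, let $p_1=1-\delta$ and $p_2=\delta<\frac12$, and let the expert always answer 2. Then $p_1^+=0$ and $p_2^+=\mathrm{Acc}=\delta$. For every $c\in(0,1)$, the system trained with (1) predicts 2 in the limit. Its cost is $1-\delta$, while the Bayes cost is $\delta$.

Formulation (2) restores $p_j$, which supports its use against underfitting. However, neither of its rows depends on $c$. After memorization, the model's top label on a training input is the observed label, so the term meant to carry the fee only rescales that example's loss. With CE, a perfect expert and $\max_jp_j=1-\delta$ for some $0<\delta<c$, the system always defers and has regret $c-\delta$.

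## 5 Conclusion and Future Work

**Conclusion:** Under Assumption 1, a model trained with a convex surrogate minimizes its Moreau envelope. For three or more experts with graded costs, we characterized the regular, symmetric, non-redundant losses whose envelopes all rank the experts correctly: they are least squares in the expert score differences. For one expert, the same mechanism makes label smoothing damage the classifier. Removing the smoothing term does not restore the fee in the gradient descent limit.

**Future Work:** We have not classified all losses for one or two experts, nor non-analytic or redundant losses. Our negative results concern a fixed loss, so they do not exclude tuning to a known $\tau$ or recalibration on held-out data. All our results are asymptotic statements about kernel models. Whether networks that learn features behave in the same way remains open.

## A Proof of Lemma 1

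Write $\rho=\rho_n$ and work on the event $\epsilon:=\|G/\rho-I\|_{\rm op}\le\frac12$. On this event the objective is proper and strongly convex, so $\hat g_n$ exists.

The norm of a sum of kernels is $\|g\|^2=\min\{\|f\|_k^2+\|h\|_{k_n}^2:g=f+h\}$. Let $\hat g_n=\hat f+\hat h$ be the optimal splitting. Among functions $h$ with training values $H\in\mathbb R^{n\times d}$, the least value of $\rho\|h\|^2$ is $\operatorname{tr}H^\top(G/\rho)^{-1}H$. All terms of the objective are nonnegative. Its minimum over $h$, for fixed $f$, therefore lies between $\Phi(f)/(1+\epsilon)$ and $\Phi(f)/(1-\epsilon)$, where

$$\Phi(f)=\sum_i\tilde F_{z_i}(f(x_i))+\tfrac\rho2\|f\|_k^2.$$

With $B=\max_z\tilde F_z(0)$, it follows that

$$\Phi(\hat f)\le\tfrac{1+\epsilon}{1-\epsilon}\,\Phi(f)\ \text{ for all }f,\qquad\|\hat f\|_k^2+\|\hat h\|_{k_n}^2\le\Lambda^2:=4Bn/\rho. \tag{6}$$

The function $\sqrt{2\tilde F_z(u)}=\inf_w\sqrt{2F_z(w)+|w-u|^2}$ is 1-Lipschitz. Hence $\tilde F_z$ is $L$-Lipschitz on $\{|u|\le\Lambda\}$, with $L=\sqrt{2B}+\Lambda$.

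Maurer's (2016) inequality states that, for $L$-Lipschitz functions $\psi_i$ and independent random signs,

$$\mathbb E\sup_f\sum_i\varepsilon_i\psi_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,a}\varepsilon_{ia}f_a(x_i).$$

Over $\|f\|_k\le\Lambda$, the right side is at most $\sqrt2L\Lambda\sqrt{nd}$. Let $\mathcal R(f)=\mathbb E\tilde F_Z(f(X))$. By symmetrization, the empirical mean differs from $\mathcal R$ by $O_P((1+\Lambda)^2/\sqrt n)=o_P(1)$, uniformly on this ball. Together with (6), this gives $\mathcal R(\hat f)\le\mathcal R(f)+o_P(1)$ for each fixed $f$.

The functional $\sqrt{2\mathcal R}$ is 1-Lipschitz on $L^2(P_X)$. Assumption 1(3) and (6) give $\|\hat h\|_{L^2}\to0$, so the same bound holds for $\hat g_n$. By Assumption 1(1), it extends to every bounded measurable function $f$ of the conditional law.

Finally, let $f(x)$ be the conditionally best of the first $M$ points of a dense sequence in $\mathbb R^d$, and let $M\to\infty$. This gives the upper bound in the lemma. The lower bound holds for every model. ∎

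## B Properties of the Envelope and Proof of Lemma 2

Let $\ell$ be regular, and work in $W$. The minimizer $w$ in (3) solves $w+\tau\nabla\ell_z(w)=u$. The Jacobian of this equation is invertible, so $w$ is analytic in $(u,\tau)$, including at $\tau=0$. Therefore $U_z=\ell_z(w)+\frac\tau2|\nabla\ell_z(w)|^2$ is analytic on $W\times[0,\infty)$.

Its gradient in $u$ is $\nabla\ell_z(w)$, and its Hessian $(\nabla^2\ell_z(w)^{-1}+\tau I)^{-1}$ is positive definite. Differentiating (3) in $\tau$ gives

$$\partial_\tau U_z+\tfrac12|\nabla U_z|^2=0. \tag{7}$$

The sum $\sum_z\ell_z$ is strictly convex and has a minimizer, so it is coercive. Suppose that $\sum_zU_z(\cdot,\tau)$ were bounded on a ray. Each $\ell_z$ would then have a sublevel set within bounded distance of every point of the ray. By convexity, each $\ell_z$ would be nonincreasing in the direction of the ray, which contradicts coercivity.

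So $\sum_z\mu_zU_z(\cdot,\tau)$ is coercive whenever $\mu$ has full support. Its unique minimizer $u(\mu,\tau)$ is analytic in $(\mu,\tau)$ by the implicit function theorem.

**Proof of Lemma 2.** By uniqueness, $u=u(\mu,\tau)$ satisfies $u_a=u_b$. Suppose that (4) fails for some $z,z'$. Move a signed mass $\epsilon$ from $\bar z$ to $z$, and a signed mass $\epsilon'$ from $\bar z'$ to $z'$.

The gradient of the new effective risk at $u$ is $(\epsilon D_z+\epsilon'D_{z'})(\mathbf e_a-\mathbf e_b)$. The new expectation of $C_a-C_b$ is $2(\epsilon\delta_z+\epsilon'\delta_{z'})$. These two linear forms in $(\epsilon,\epsilon')$ are independent, so arbitrarily small masses can make the first negative and the second positive.

Then $b$ is the unique Bayes action. By convexity, the new minimizer $u'$ satisfies $\langle\mathbf e_a-\mathbf e_b,u'-u\rangle>0$, so $u'_a>u'_b$. This is an inversion. ∎

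## C Proof of Theorem 1

Statement 2 clearly implies statement 1.

Assume statement 3. The envelope respects the orthogonal decomposition in (5), and the loss of an outcome with equal expert costs is symmetric in the expert scores. The effective risk is therefore a differentiable function that is symmetric in the expert scores, plus

$$\frac{\alpha\kappa}{1+\tau\alpha}\,\langle P\,\mathbb E\mathbf c,u\rangle. \tag{8}$$

Suppose that $\mathbb Ec_b<\mathbb Ec_a$. If $u_a>u_b$, swapping these two scores lowers the risk. If $u_a=u_b$, the derivative along $\mathbf e_a-\mathbf e_b$ is nonzero. So the minimizer has $u_b>u_a$, which proves statement 2.

It remains to derive statement 3 from statement 1.

### C.1 The identity on the tie lines

Let $\mathcal M$ be the set of full-support distributions that are invariant under exchanging experts 1 and 2. It is a convex, relatively open set.

The members of $\mathcal M$ whose only Bayes actions are these two experts form an open subset. This subset is nonempty: take uniform labels, give these two experts cost $\min\mathcal C$ and all others cost $\max\mathcal C$, and mix in a little of the uniform distribution. By Lemma 2 and statement 1, identity (4) holds for these $\mu$ on a set of levels with an accumulation point. By analyticity, it holds at $(u(\mu,\tau),\tau)$ for all $\tau\ge0$ and all $\mu\in\mathcal M$.

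Let $u^0$ minimize $\sum_z\ell_z$. At $(u,\tau)=(u^0,0)$, the linear map $\mu\mapsto\sum_z\mu_z\nabla U_z(u,\tau)$ is onto $W$ and annihilates the uniform vector. For all nearby $(u,\tau)$, it therefore annihilates a positive vector. If $u_1=u_2$, we can symmetrize and normalize this vector to get $\mu\in\mathcal M$ with $u=u(\mu,\tau)$. So (4) holds on an open subset of $\{u\in W:u_1=u_2\}\times[0,\infty)$, and by analyticity on all of it.

Let $\Pi=\operatorname{span}\{\mathbf e_1-\mathbf e_2,\mathbf e_2-\mathbf e_3\}$. Write $u=(v,\xi)$, with $v\in\Pi$ and $\xi\in W\cap\Pi^\perp$. Let $r_z$ be the projection of $\mathbf c$ onto $\Pi$.

Let $\omega_1,\omega_2,\omega_3$ be the unit vectors along $(2,-1,-1)$ and its cyclic shifts. They span the three tie lines. Let $\omega_j^\perp$ be their rotations by $90^\circ$ in $\Pi$. A cyclic permutation of the three experts rotates $\Pi$ and fixes $\xi$. Hence there is a single analytic function $s$, independent of $z$ and $j$, such that

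$$\big\langle\nabla_vU_z(t\omega_j,\xi,\tau),\omega_j^\perp\big\rangle=s(t,\xi,\tau)\,\langle r_z,\omega_j^\perp\rangle\qquad(t\in\mathbb R). \tag{9}$$

In particular, $\nabla_vU_z(0,\xi,\tau)=s_0(\xi,\tau)\,r_z$, where $s_0=s(0,\cdot,\cdot)$. By symmetry $u^0=(0,\xi^0)$, and non-redundancy gives $s_0(\xi^0,0)\ne0$. Let $O$ be a neighborhood of $(\xi^0,0)$ on which $s_0\ne0$.

### C.2 A lemma on planar polynomials

**Lemma 3.** Let $r\in\Pi$ be nonzero, and let $F$ be a homogeneous polynomial of degree $m\ge2$ on $\Pi$. Suppose that

$$\partial_rF=\nu|v|^{m-1},\qquad\langle\nabla F(\omega_j),\omega_j^\perp\rangle=\gamma\langle r,\omega_j^\perp\rangle\quad(j=1,2,3),$$

for constants $\nu,\gamma$, where $\nu=0$ if $m$ is even. Then $F=0$ in each of the following cases: (i) $r\perp\omega_1$; (ii) $\nu=\gamma=0$.

*Proof.* Rescale $r$ and rotate the coordinates so that $r=(1,0)$. For some constant $\eta$,

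$$F=\nu\int_0^{v_1}(t^2+v_2^2)^{(m-1)/2}\,dt+\eta\,v_2^m.$$

At $\omega_j=(v_1,v_2)$, the second hypothesis reads $v_1\partial_2F-\nu v_2=-\gamma v_2$. If $v_2\ne0$, this becomes

$$\nu(m-1)\,v_1\int_0^{v_1}(t^2+v_2^2)^{(m-3)/2}\,dt+\eta\,m\,v_1v_2^{m-2}=\nu-\gamma. \tag{10}$$

In case (i), $\omega_1$ has $v_1=0$, so $\nu=\gamma$. The vectors $\omega_2,\omega_3$ have the same nonzero $v_2$, and $v_1=\pm\sqrt3/2$. The coefficient of $\nu$ on the left of (10) is positive and even in $v_1$. The coefficient of $\eta$ is nonzero and odd in $v_1$. Adding and subtracting the two equations gives $\nu=\eta=0$.

In case (ii), some $\omega_j$ has $v_1v_2\ne0$, and (10) gives $\eta=0$. ∎

### C.3 An outcome with equally spaced costs

Choose an outcome with $c_1=(c_2+c_3)/2$ and $c_2\ne c_3$. Write $U$ for its effective loss and $r$ for its vector $r_z$. Then $r\ne0$ and $r\perp\omega_1$. Put $\lambda=\langle r,v\rangle$.

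For $(\xi,\tau)\in O$, expand $U=\sum_mU^{(m)}$ into homogeneous polynomials in $v$. We claim that $U^{(m)}$ is a multiple of $|v|^m$ for even $m$, and of $|v|^{m-1}\lambda$ for odd $m$. The multiples may depend on $(\xi,\tau)$.

The claim holds for $m\le1$. Let $m\ge2$, assume the claim for lower degrees, and put $T=\sum_{i<m}U^{(i)}$. The part of (7) of degree $m-1$ in $v$ is

$$s_0\,\partial_rU^{(m)}=-\big[\partial_\tau T+\tfrac12|\nabla T|^2\big]_{\text{degree }m-1}.$$

Since $T$ is a polynomial in $|v|^2$ and $\lambda$ that is affine in $\lambda$, the bracket is a polynomial in $|v|^2$ and $\lambda$ of degree at most two in $\lambda$. There are two cases.

- If $m$ is even, then $\partial_rU^{(m)}=b|v|^{m-2}\lambda$ for some $b$. Set $F=U^{(m)}-\frac bm|v|^m$. Then $\partial_rF=0$.
- If $m$ is odd, then $\partial_rU^{(m)}=b|v|^{m-3}\lambda^2+b'|v|^{m-1}$ for some $b,b'$. Set $F=U^{(m)}-\frac b{m-1}|v|^{m-1}\lambda$. Then $\partial_rF$ is a multiple of $|v|^{m-1}$.

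By (9), $U^{(m)}$ satisfies the second hypothesis of Lemma 3. So do $|v|^m$ and $|v|^{m-1}\lambda$, by direct differentiation. Lemma 3(i) gives $F=0$, which proves the claim.

Take polar coordinates $(R,\theta)$ on $\Pi$, with $\theta$ measured from $r$. Define $A=U|_{\theta=\pi/2}$ and $Q=U|_{\theta=0}-A$. These are analytic in $(R,\xi,\tau)$ for all real $R$. The claim gives

$$U=A(R,\xi,\tau)+Q(R,\xi,\tau)\cos\theta \tag{11}$$

on an open set, and hence everywhere.

### C.4 The other scores decouple

Substitute (11) into (7), and write $\nabla'=(\partial_R,\nabla_\xi)$. For $R>0$,

$$\partial_\tau A+\partial_\tau Q\cos\theta+\tfrac12|\nabla'A+\nabla'Q\cos\theta|^2+\frac{Q^2(1-\cos^2\theta)}{2R^2}=0.$$

Comparing the coefficients of $\cos^2\theta$, $\cos\theta$ and $1$ gives

$$R^2|\nabla'Q|^2=Q^2,\qquad\partial_\tau Q+\langle\nabla'A,\nabla'Q\rangle=0,\qquad\partial_\tau A+\tfrac12|\nabla'A|^2+\frac{Q^2}{2R^2}=0. \tag{12}$$

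Fix $\tau$, and give the half-space $\{R>0\}$ the hyperbolic metric $(dR^2+|d\xi|^2)/R^2$. We use two standard facts (Lee, 2018):

- If a smooth function has gradient of length one, its gradient curves are unit-speed geodesics.
- The hyperbolic half-space is complete, and its geodesics are vertical lines and Euclidean semicircles.

By the first equation in (12), $\log|Q|$ has hyperbolic gradient of length one wherever $Q\ne0$. Along a gradient curve, $|Q|$ is multiplied by $\exp(t)$ in time $t$. The curve thus never reaches a zero of $Q$, and by completeness it continues for all positive time.

Suppose that $\nabla_\xi Q\ne0$ at some point of the half-space. Then $Q\ne0$ there by (12), and the gradient curve from this point is not vertical. It lies on a semicircle, which is a bounded set in the Euclidean sense. But $Q$ is continuous on $\{R\ge0\}$, so it is bounded on that set. This contradicts its exponential growth. Hence $\nabla_\xi Q\equiv0$.

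The first equation in (12) now gives $R\,\partial_RQ=\pm Q$, with a single sign by analyticity. Since $Q$ is finite at $R=0$, we get $Q=\sigma(\tau)|r|R$. Here $\sigma=s_0$, which is nonzero on some interval $[0,\tau_0)$.

On that interval, the second equation in (12) gives

$$A=A(0,\xi,\tau)+\tfrac12\beta(\tau)R^2,\qquad\sigma'+\beta\sigma=0.$$

The coefficient of $R^2$ in the third equation gives $\beta'+\beta^2=0$. Finally, substituting this form of $U$ into (9) shows that $s(t,\xi,\tau)=\sigma(\tau)$.

### C.5 All remaining outcomes

Let $z$ be any outcome with $r_z\ne0$. For $\tau<\tau_0$, put

$$T=U_z(0,\xi,\tau)+\sigma\langle r_z,v\rangle+\tfrac12\beta|v|^2,\qquad E=U_z-T.$$

Then $E=O(|v|^2)$. By (9) with $s=\sigma$, the normal derivative of $E$ vanishes on the three tie lines. The equations for $\sigma$ and $\beta$ show that $\partial_\tau T+\frac12|\nabla T|^2$ does not depend on $v$.

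Suppose that $E\not\equiv0$. Let $F$ be its lowest homogeneous term in $v$ that is not identically zero, and let $m\ge2$ be its degree. The part of (7) of degree $m-1$ is $\sigma\,\partial_{r_z}F=0$. Lemma 3(ii) gives $F=0$, a contradiction. So $E\equiv0$.

Set $\tau=0$, $\alpha=\beta(0)$ and $\kappa=\sigma(0)/\alpha$. Positive definiteness gives $\alpha>0$, and we know that $\kappa\ne0$. We have proved that

$$(\partial_a-\partial_b)\ell_z(u)=\alpha\big(u_a-u_b+\kappa(c_a-c_b)\big) \tag{13}$$

for $a,b\le3$, whenever $c_1,c_2,c_3$ are not all equal. By symmetry, (13) holds with the same constants within every triple of experts whose costs are not all equal. If the expert costs of $z$ are not all equal, then every pair of experts lies in such a triple. Integrating (13) gives (5).

It remains to fix the sign of $\kappa$. If $\kappa<0$, the argument following (8) shows that the minimizer ranks the experts in reverse order. There is then an inversion at every level, contrary to statement 1. Hence $\kappa>0$. ∎

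## D Proof of Theorem 2

Let $\Sigma=\sum_{a\le K+1}\Psi_a$ and $\mathbf n=\mathbf e_1-\mathbf e_2$. Let $\mu_c$ have uniform labels and an expert who is right with probability $c+1/K$, independently of the label. Under $\mu_c$, all actions are Bayes actions, and the expected loss (1) is a positive multiple of $\Sigma$. So $\Sigma$ has a positive definite Hessian on $W$ and a minimizer $u^0\in W$ that does not depend on $c$. By symmetry, $u^0_1=u^0_2$.

We first show that $\partial_{\mathbf n}\Psi_1(u^0)\ne0$. Otherwise, symmetry gives $\nabla\Psi_1(u^0)=\nabla\Psi_2(u^0)$. Then $u^0$ remains the minimizer when mass is moved between labels 1 and 2 in either direction. The two resulting distributions have different unique Bayes actions, which contradicts Bayes consistency.

Labels 1 and 2 are exchangeable. Take $z=(1,0)$ and $z'=(1,1)$, so that $\delta_z=\delta_{z'}=-1$. Each of the two losses is $\Psi_1$ plus a function symmetric in $u_1,u_2$, and $\ell_z-\ell_{z'}=c\Sigma-\Psi_\perp$. On the hyperplane $u_1=u_2$, we therefore have $D_z-D_{z'}=0$ at $\tau=0$. On the same hyperplane, (7) gives

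$$\partial_\tau(D_z-D_{z'})\big|_{\tau=0}=-\partial_{\mathbf n}\big\langle\nabla\Psi_1,\ c\nabla\Sigma-\nabla\Psi_\perp\big\rangle. \tag{14}$$

At $u^0$ we have $\nabla\Sigma=0$. Symmetry also gives $\nabla^2\Sigma\,\mathbf n=\chi\mathbf n$ there, for some $\chi>0$. So at $u^0$, the right side of (14) is affine in $c$ with slope $-\chi\,\partial_{\mathbf n}\Psi_1(u^0)\ne0$. It vanishes for at most one $c$.

Fix any other $c$. Choose a full-support $\mu$ near $\mu_c$ that is symmetric in labels 1 and 2 and has them as its only Bayes actions. This is done by lowering the expert's accuracy slightly and, if $K>2$, raising the probabilities of these two labels slightly. By continuity, (14) is nonzero at $u(\mu,0)$.

The curve $u(\mu,\tau)$ stays in the hyperplane $u_1=u_2$. The analytic function $\tau\mapsto(D_z-D_{z'})(u(\mu,\tau),\tau)$ thus has a nonzero derivative at $0$, so it has finitely many zeros in every bounded interval. At every other level, Lemma 2 gives an inversion. ∎

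## E Proof of Theorem 3

We work on the event that the Gram matrix of $k+k_n$ is invertible, which has probability tending to one.

### E.1 The direction of gradient descent

Let $\ell_z$ be convex with a Lipschitz gradient, and put $E_z=\ell_z-\inf\ell_z$. Call a nonempty closed convex set $S_z$ a *margin set* if there are a vector $v_z$ and a constant $B$ such that, for all $s\ge1$:

- (a) $E_z(v_z+sw)\le B\exp(-s)$ for every $w\in S_z$;
- (b) $E_z(u)\le\exp(-s)$ implies $\operatorname{dist}(u,sS_z)\le B$.

Let $\bar g$ have least norm subject to $\bar g(x_i)\in S_{z_i}$ for all $i$. The next argument follows Ji et al. (2020) and Thrampoulidis (2024).

**Lemma 4.** If $\bar g\ne0$, the gradient descent iterates satisfy $g_t/\|g_t\|\to\bar g/\|\bar g\|$.

*Proof.* Choose $g^\circ$ with $g^\circ(x_i)=v_{z_i}$. Put $\mathcal E(f)=\sum_iE_{z_i}((g^\circ+f)(x_i))$ and $f_t=g_t-g^\circ$.

By (a), $\mathcal E(s\bar g)\le nB\exp(-s)$. Conversely, suppose that $\mathcal E(f)\le\exp(-s)$. By (b) and invertibility of the Gram matrix, a correction of bounded norm moves all training scores into the sets $sS_{z_i}$. Hence $\|f\|\ge s\|\bar g\|-B'$, for a constant $B'$ that depends only on the sample.

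The standard bounds for gradient descent on a smooth convex function give $\mathcal E(f_t)\to0$ and $\sum_t\|\Delta_t\|^2<\infty$, where $\Delta_t=f_{t+1}-f_t$. In particular, $\|f_t\|\to\infty$.

Fix $\epsilon>0$ and put $\bar u=\bar g/\|\bar g\|$. For large $t$, the two estimates above give $\mathcal E((1+\epsilon)\|f_t\|\bar u)\le\mathcal E(f_t)$. Convexity then yields

$$(1+\epsilon)\langle\Delta_t,\bar u\rangle\ge\frac{\langle\Delta_t,f_t\rangle}{\|f_t\|}\ge\|f_{t+1}\|-\|f_t\|-\frac{\|\Delta_t\|^2}{2\|f_t\|}.$$

Summing over $t$ gives $\liminf_t\langle f_t,\bar u\rangle/\|f_t\|\ge1/(1+\epsilon)$. Let $\epsilon\to0$. ∎

### E.2 Formulation (2) eventually follows a convex loss

The empirical risk of (2) is a minimum of finitely many smooth functions, and each step descends on an active one. The risk is nonnegative, so the gradients used tend to zero. Since the Gram matrix is invertible, the score gradient of each example also tends to zero.

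Consider an example with $e=0$ whose selected label is $j\ne y$, so that $u_j\ge u_y$. Let $q$ denote the softmax for CE and the coordinatewise sigmoid for OvA. Then

$$(\partial_j-\partial_y)(\Psi_y+c\Psi_j)=(1+c)(q_j-q_y)+1-c\ge1-c>0.$$

This can therefore happen at only finitely many steps. Afterwards, the iterates follow gradient descent on the convex loss that equals $(1+c)\Psi_y$ when $e=0$ and $\Psi_y+(1-c)\Psi_\perp$ when $e=1$.

### E.3 Margin sets and a pointwise bound

For a distribution on $\mathcal Z$, put $L(u)=\frac12\mathbb E\operatorname{dist}(u,S_Z)^2$. For each base loss we find margin sets and targets $t_a(z)$ such that

$$\mathbb E\,t_b(Z)-\mathbb E\,t_a(Z)\le2\sqrt{L(u)-\inf L}\quad\text{for all }b,\text{ whenever }u_a=\max_ju_j. \tag{15}$$

**CE.** The loss has the form $-\sum_aw_a\log q_a$ with $w\ge0$. Let $T$ be the support of $w$, and let $\pi=w/\sum_aw_a$. Then $E_z$ is a positive multiple of $\mathrm{KL}(\pi\|q)$. We claim that a margin set is

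$$S_z=\bigcup_{\gamma\in\mathbb R}\{v:\ v_j=\gamma+1\text{ for }j\in T,\ \ v_j\le\gamma\text{ for }j\notin T\}.$$

For (a), take $v_z=\log\pi$ on $T$ and zero elsewhere. The divergence is then at most $\log(1+d\exp(-s))$.

For (b), a bounded loss keeps $q_a$ bounded below on $T$. Also, $\mathrm{KL}(\pi\|q)\ge-\log\sum_{a\in T}q_a\ge q_j$ for every $j\notin T$. So the scores in $T$ differ by $O(1)$ and exceed all other scores by at least $s-O(1)$.

Let $v$ be the projection of $u$ onto $S_z$. For some $\gamma$, it equals $\gamma+1$ on $T$ and $\min(u_j,\gamma)$ off $T$. Since $S_z$ is invariant under adding constants, $\sum_j(v_j-u_j)=0$. If $u_a$ is a largest score, this forces $\gamma\le u_a$. Consequently,

$$v_a-u_a=\gamma-u_a+\mathbb I(a\in T),\qquad v_b-u_b\ge\gamma-u_a+\mathbb I(b\in T).$$

The gradient of $\frac12\operatorname{dist}(\cdot,S_z)^2$ is $u-v$. With $t_a(z)=\mathbb I(a\in T)$, taking expectations gives

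$$\mathbb Et_b-\mathbb Et_a\le(\partial_a-\partial_b)L(u)\le\sqrt2\,|\nabla L(u)|.$$

The gradient of $L$ is 1-Lipschitz, so $|\nabla L|^2\le2(L-\inf L)$. This proves (15).

**OvA.** Each coordinate contributes $w_+\phi(u_a)+w_-\phi(-u_a)$, with nonnegative weights that are not both zero. Assign it an interval and a target as follows:

- $[1,\infty)$ and $t_a=1$, if $w_-=0$;
- $(-\infty,-1]$ and $t_a=-1$, if $w_+=0$;
- $\{0\}$ and $t_a=0$, if both weights are positive.

The product of these intervals is a margin set. In the first two cases this follows from the exponential tail of $\phi$. In the third it follows from coercivity, with the corresponding coordinate of $v_z$ set to the minimizer.

The $a$-th summand of $L$ is convex, and on $[-1,1]$ it equals $\frac12(u_a-\mathbb Et_a)^2$ plus a constant. If $\tilde u$ is $u$ clipped to $[-1,1]^d$, it follows that $L(u)-\inf L\ge\frac12|\tilde u-\mathbb Et|^2$. Since $\tilde u_a\ge\tilde u_b$, this proves (15).

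### E.4 Conclusion of the proof

Reading the weights from (1) and from Section E.2 gives the following conditional mean targets.

| Loss | $\mathbb E[t_j\mid x]$ | $\mathbb E[t_\perp\mid x]$ |
|---|---|---|
| CE with $c=0$, or (2) with CE | $p_j$ | $\mathrm{Acc}$ |
| (1) with CE, $c>0$ | $p_j^++1-\mathrm{Acc}$ | $\mathrm{Acc}$ |
| OvA with $c=0$ | $2p_j-1$ | $2\,\mathrm{Acc}-1$ |
| (1) with OvA, $c>0$ | $2p_j^+-\mathrm{Acc}$ | $\mathrm{Acc}-1$ |
| (2) with OvA, $c>0$ | $2p_j-1$ | $\mathrm{Acc}-1$ |

These are the values in Table 1, up to a shift common to all actions and a factor of one or two.

By Lemma 4, for each $x$ the action $f_{n,t}(x)$ is eventually a largest coordinate of $\bar g(x)$. If $\bar g=0$, this holds trivially. By the reverse Fatou lemma, (15) and Jensen's inequality, the limit superior in Theorem 3 is at most twice the square root of the excess risk of $\bar g$ for the loss $\frac12\operatorname{dist}(\cdot,S_z)^2$.

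Apply Lemma 1 with $F_z$ equal to $0$ on $S_z$ and $\infty$ elsewhere. Its minimizer is $\bar g$, and $\tilde F_z=\frac12\operatorname{dist}(\cdot,S_z)^2$. So this excess risk tends to zero in probability. ∎
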